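\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sS}{\mathsf S}
\newcommand{\sR}{\mathsf R}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Trace}

\begin{document}

\title[The critical filter order in multimode diagnosis]{The Critical Filter Order in Multimode Diagnosis of Large Switched Affine Systems with Generic Sensors}
\author{Claude}
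\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the order of a mode detection filter can be reduced before noise overwhelms its residual. In the filter bank of Dong, Sharifi Kolarijani and Mohajerin Esfahani, each filter cancels a scalar reference exactly in one mode. With $n$ states and $n_y$ sensors, such a filter exists from order about $n/(n_y-1)$. We show that noise imposes a second threshold. Let $\tau(M)=\Tr[(I+M)(I-M)^{-1}]$, and let $A$ and $A_r$ be the state matrices of the plant and the filter. If $\tau(A_r)-\tau(A)/(n_y-1)\le-\epsilon n$, the optimal noise variance is at least exponential in $n$, relative to a static design. If the analogous difference is at least $\epsilon n$ at every frequency, the relative variance is asymptotic to the reciprocal of its value at frequency zero. This determines the critical order when the plant poles are real and lie to the right of a repeated filter pole. A denominator built from plant poles reduces the required order to $(1+o(1))n/(n_y-1)$, which is optimal. We assume fixed $n_y$, uniformly stable plants and filters of order $O(n)$, a regular nonsingular noise spectrum, and a polynomially conditioned modal form. The results hold with high probability after a polynomially small random perturbation of the sensors. For arbitrary sensors without common zeros, the exponential bound holds in at least one output direction.
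\end{abstract}

\section{Introduction}
Switched affine models of buildings and other networks often have many states and few sensors. Their active mode can be detected by a bank of residual filters, each of which is silent in one mode and responds in the others. Since the bank contains many filters, their order matters. Dong, Sharifi Kolarijani and Mohajerin Esfahani~\cite{DKM} propose a design whose order can be well below the state dimension. They fix a stable denominator, impose exact decoupling of the reference in the matched mode, and minimize the noise variance subject to steady-state gain constraints. A rank test gives the least feasible order~\cite[Proposition~3.3]{DKM}.

The rank test says nothing about the optimal variance, and the diagnosis thresholds are proportional to the standard deviation of the matched residuals~\cite[Theorem~3.8]{DKM}. The fixed denominator is named as a source of conservatism in~\cite[Remark~3.5]{DKM}, but its cost is not quantified. We address both questions for plants of large dimension.

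\subsection{Literature review}
\emph{Order of residual generators:} Parity relations go back to~\cite{CW84}. The least order compatible with exact decoupling is described by minimal polynomial bases~\cite{FN,NF}; see~\cite{Varga} for computational methods. For a fixed plant, the optimal performance of a parity relation improves with its order~\cite{DGJ}, and the limit of large order is studied in~\cite{ZYD}. The recent work~\cite{PBB} analyzes detectors with finite memory for given Gaussian models. Our question concerns a different regime, in which the filter order and the state dimension grow together.

\emph{Large systems with few inputs or outputs:} The closest lower bounds concern control energy. For stable networks, it can grow exponentially in the ratio of states to actuators~\cite{PZB}, with a rate related to the logarithmic capacity of the spectrum~\cite{Ols}. In the opposite direction, the least singular value of a random block Krylov matrix is bounded in~\cite{PV,Nie,CEMMR} by anti-concentration methods, which we also use. Those bounds allow a loss that is at least exponential in the Krylov depth. To locate a threshold we need a subexponential loss, measured in norms adapted to the poles. We know of no earlier result that gives a sharp noise threshold for the order of an exactly decoupling filter.

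\emph{Weighted polynomials:} Sums of Poisson kernels are a familiar expression for variances in rational model classes~\cite{NH}. The scalar extremal problem that appears below is a Christoffel function with a varying weight, whose asymptotics belong to classical potential theory~\cite{ST,Totik}. We prove the uniform version that we need by viewing the polynomials as a Toeplitz kernel, as in~\cite{MP}. The new step is the reduction of the problem with several sensors to this scalar problem.

\subsection{Main contributions}
Under the regularity assumptions of Section~\ref{sec:model}, we obtain the following results.
\begin{itemize}
\item \textbf{Lower bound for arbitrary sensors:} If the plant numerators have no common zero, then below an explicit threshold there is an output direction that every decoupling filter detects only at exponential noise cost (Theorem~\ref{thm:all}).
\item \textbf{Scalar reduction for generic sensors:} After a small random perturbation of the sensors, the $n_y-1$ redundant outputs share the plant poles equally. The design reduces to a scalar problem involving the $(n_y-1)$-th root of the characteristic polynomial, with an error of $O(\sqrt n\log^2n)$ in the order (Theorem~\ref{thm:red}).
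\item \textbf{Sharp threshold and optimal order:} For these sensors, the exponential bound holds in every direction. We also find the asymptotic variance when the threshold is exceeded at all frequencies (Theorem~\ref{thm:law}). At a given order, a fixed denominator can lose an exponential factor, whereas a suitable one attenuates the noise at essentially the least feasible order (Corollary~\ref{cor:order}).
\end{itemize}

Section~\ref{sec:model} states the problems and Section~\ref{sec:main} the results. The proofs are collected in Section~\ref{sec:proofs}. Section~\ref{sec:example} treats a thermal network, and Section~\ref{sec:end} concludes.

\paragraph{\bf Notation}
Norms of vectors and matrices are Euclidean and spectral. The set $\cP_t$ consists of the complex polynomials of degree at most $t$. Points of the unit circle $\TT$ are written $z=e^{\ii\theta}$ with $|\theta|\le\pi$, and $\int_\TT$ denotes the mean over $\TT$. For a polynomial $f$ with roots in the open unit disk, counted with multiplicity, put
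\[
\tau_f(\theta)=\sum_{f(\zeta)=0}P_\zeta(\theta),\qquad P_\zeta(\theta)=\frac{1-|\zeta|^2}{|e^{\ii\theta}-\zeta|^2}.
\]
The mean of $\tau_f$ is $\deg f$. If $f$ is the characteristic polynomial of a real matrix $M$, then $\tau_f(0)=\Tr[(I+M)(I-M)^{-1}]$. Constants $c>0$ and those in $O(\cdot)$ depend only on the parameters $n_y,\rho,\Gamma,\beta$ below. All results assume that $n$ is sufficiently large in terms of these parameters.

\section{Model Description and Problem Statement}\label{sec:model}

\subsection{Model description}
As in~\cite{DKM}, plant mode $h$ under controller mode $i$ is
\begin{align*}
x(k+1)&=A_hx(k)+B_hu(k)+E_hd(k)+W_h\omega(k),\\
y(k)&=C_hx(k)+D_h\omega(k),\qquad u(k)=K_iy(k).
\end{align*}
Here $x\in\R^n$ and $y\in\R^{n_y}$ with $n_y\ge2$. The reference $d$ is scalar and $\omega$ is white noise. We write $s=n_y-1$.

Fix the controller $i$ and suppose that the closed loops are stable. Let $v_h\in\R^{n_y}$ be the steady-state gain from $d$ to $y$ in mode $h$, and let $T_{\omega,h}$ be the transfer function from $\omega$ to $y$. We study the filter matched to mode $j$. There is at least one other mode, and $v_h\notin\R v_j$ for $h\ne j$, as is necessary for feasibility. Put $A=A_j+B_jK_iC_j$, $E=E_j$, $C=C_j$, and
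\[
T(z)=C(zI-A)^{-1}E=\frac{b(z)}{\chi(z)},\qquad \chi(z)=\det(zI-A)=\prod_{l=1}^n(z-\lambda_l).
\]
Thus $T(1)=v_j$. On $\TT$, let $\Sigma=\sum_hT_{\omega,h}T_{\omega,h}^*$. Fix $\rho\in(0,1)$ and $\Gamma,\beta\ge1$.

\begin{assumption}[Uniform regularity]\label{as:reg}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item All $|\lambda_l|\le\rho$, $v_j\neq0$, and $\|CA^kE\|\le\Gamma\rho^k\|v_j\|$ for all $k\ge0$.
\item The matrix $\Sigma(1)$ is positive definite with condition number at most $\Gamma$, and $e^{-\Gamma|\theta|}\Sigma(1)\preceq\Sigma(e^{\ii\theta})\preceq e^{\Gamma|\theta|}\Sigma(1)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Conditioning and generic sensors]\label{as:gen}
The eigenvalues satisfy $|\lambda_l-\lambda_k|\ge n^{-\beta}$ for $l\neq k$. Moreover, $E=\sum_lx_l$ with $Ax_l=\lambda_lx_l$, where $Z=[x_1\ \cdots\ x_n]$ has condition number at most $n^\beta$. With $(A,E)$ held fixed, the sensor matrix is
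\[
C=\bar C+\varsigma G,\qquad \|\bar C\|\le1,\qquad n^{-\beta}\le\varsigma\le1,
\]
where $\bar C$ is arbitrary and $G$ has independent standard real Gaussian entries.
\end{assumption}

\subsection{Problem statements}
Let $a$ be a real, monic, stable polynomial of degree $\ell$; in the notation of~\cite{DKM}, $\ell=d_N+1$. A filter is \emph{admissible} if
\[
F=N/a,\qquad N\in\R[z]^{1\times n_y},\qquad \deg N<\ell,\qquad FT=0.
\]
The design problem of~\cite[Problem~1 and Theorem~3.1]{DKM} minimizes the sum of the residual variances over the modes. Its value is
\begin{equation}\label{eq:design}
J_a^*=\inf\Big\{\int_\TT F\Sigma F^*:\ F\text{ admissible},\ |F(1)v_h|\ge1\text{ for all }h\ne j\Big\}.
\end{equation}
We compare it with the static design over real rows $w$,
\[
J_0^*=\min\big\{w\Sigma(1)w^\top:\ wv_j=0,\ |wv_h|\ge1\text{ for all }h\ne j\big\}.
\]
For a real row $w\ne0$ with $wv_j=0$, define the \emph{noise attenuation}
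\[
\cG_a(w)=\frac{w\Sigma(1)w^\top}{\inf\{\int_\TT F\Sigma F^*: F\text{ admissible},\ F(1)=w\}},
\]
which is zero if no such filter exists. It is the effective number of samples that the filter averages. Any upper or lower bound on $\cG_a(w)$ that is uniform in $w$ also holds for $J_0^*/J_a^*$.

\smallskip
\noindent\textbf{Problem 1.} (Noise cost) Determine $J_0^*/J_a^*$ for large plants in terms of the plant poles, the denominator and the number of sensors.

\smallskip
\noindent\textbf{Problem 2.} (Critical order) Find the least order at which the noise is not amplified exponentially, both for a prescribed denominator and for the best one.

\section{Main Result}\label{sec:main}
The results are expressed through the function
\begin{equation}\label{eq:Phi}
\Phi(\theta)=\tau_a(\theta)-\frac{\tau_\chi(\theta)}{n_y-1}.
\end{equation}
We call the denominator $a$ \emph{regular} if its roots have modulus at most $\rho$ and $\ell\le\beta n$.

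\subsection{Arbitrary sensors: lower bound}

\begin{theorem}[Exponential noise cost]\label{thm:all}
Suppose that Assumption~\ref{as:reg}(a) holds, that the entries of $b$ have no common complex zero, and that $a$ is regular. If $\Phi(0)\le-2\sqrt n$, there is a real unit vector $v\perp v_j$ such that every admissible filter satisfies
\[
\|F\|_{\cH_2}^2\ge\exp\big(c|\Phi(0)|^{3/2}/\sqrt n\big)\,|F(1)v|^2.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:scalar}.
\end{proof}

When $\Phi(0)\le-\epsilon n$, a mode with gain $v_j+v$ therefore forces a squared $\cH_2$-norm of at least $\exp(c\epsilon^{3/2}n)$. For special sensors, other directions may be cheap. For example, two sensors that coincide in mode $j$ give a constant decoupling row, whatever the value of $n$. Generic sensors have no such direction.

\subsection{Generic sensors: sharp characterization}
For a positive continuous weight $\varpi$ on $\TT$, define
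\begin{equation}\label{eq:kappa}
\kappa_\varpi(t)=\max_{0\ne g\in\cP_t}\frac{|g(1)|^2\varpi(1)}{\int_\TT|g|^2\varpi},
\end{equation}
with $\kappa_\varpi(t)=0$ for $t<0$.

\begin{theorem}[Reduction to a scalar problem]\label{thm:red}
There is a constant $c_1\ge1$ with the following property. Put $m=c_1\sqrt n\log^2n$. Under Assumption~\ref{as:gen}, there is an event of probability at least $1-1/n$ on which, whenever Assumption~\ref{as:reg} holds,
\[
\Big(1-\frac{c_1}{\sqrt n}\Big)\kappa_\varpi\Big(\ell-\frac ns-m\Big)\le\cG_a(w)\le\Big(1+\frac{c_1}{\sqrt n}\Big)\kappa_\varpi\Big(\ell-\frac ns+m\Big)
\]
for every stable denominator $a$ and every $w\ne0$ with $wv_j=0$. Here $\varpi=|\chi|^{2/s}/|a|^2$.
\end{theorem}
\begin{proof}
See Sections~\ref{sec:construct} and~\ref{sec:finish}.
\end{proof}

\begin{theorem}[Noise threshold]\label{thm:law}
On the event of Theorem~\ref{thm:red}, suppose that Assumption~\ref{as:reg} holds and that $a$ is regular. Let $\cG$ denote $J_0^*/J_a^*$ or any $\cG_a(w)$.
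\begin{enumerate}[label=(\roman*)]
\item If $\Phi(0)\le-3m$, then $\cG\le\exp(-c|\Phi(0)|^{3/2}/\sqrt n)$.
\item If $\Phi(\theta)\ge3m$ for all $\theta$, then $|\cG-\Phi(0)|\le2m$.
\item In all cases, $\cG\le\max\{\Phi(0),0\}+3m$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:finish}.
\end{proof}

A filter without a decoupling constraint can average $\tau_a(0)$ samples. In case (ii), exact decoupling uses up $\tau_\chi(0)/(n_y-1)$ of them, up to a lower-order term.

\begin{corollary}[Critical order]\label{cor:order}
On the event of Theorem~\ref{thm:red}, suppose that Assumption~\ref{as:reg} holds and that $\ell\le\beta n$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Prescribed denominator.} Let $a=(z-\alpha)^\ell$ with $-\rho\le\alpha\le\rho$, and suppose that all $\lambda_l$ are real and at least $\alpha$. Put
\[
\ell_c=\frac{1-\alpha}{1+\alpha}\cdot\frac{\Tr[(I+A)(I-A)^{-1}]}{n_y-1}.
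\]
For fixed $\epsilon\in(0,1)$ and $n\to\infty$,
\begin{align*}
J_a^*&\ge J_0^*\exp(c\epsilon^{3/2}n)&&\text{if }\ell\le(1-\epsilon)\ell_c,\\
J_a^*&=(1+o(1))\,\frac{1-\alpha}{1+\alpha}\,\frac{J_0^*}{\ell-\ell_c}&&\text{if }\ell\ge(1+\epsilon)\ell_c.
\end{align*}
\item \emph{Free denominator.} The plant poles may be complex. If $\ell<n/s-m$, then \eqref{eq:design} is infeasible for every denominator. There is a real monic divisor $a_0$ of $\chi$ such that, for $\ell\ge n/s+4m$, the denominator $a=z^{\ell-\deg a_0}a_0$ gives
\[
\big|J_0^*/J_a^*-(\ell-n/s)\big|\le3m.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
See Section~\ref{sec:finish}.
\end{proof}

\begin{remark}[Nonlinear detectors]
Suppose that the only noise is additive standard Gaussian output noise, and take $a=z^\ell$. The coefficient vectors of admissible filters form the orthogonal complement of the noise-free output windows of length $\ell$ in mode $j$. In case (i) of Theorem~\ref{thm:law}, the constant window with value $v_h\bar d$ is therefore within distance
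\[
\|v_h\bar d\|\exp\big(-c|\Phi(0)|^{3/2}/\sqrt n\big)
\]
of such a window. This also bounds the total variation distance between the two noisy windows. Hence the obstruction applies to every test on $\ell$ samples whose false-alarm guarantee holds for all references.
\end{remark}

\begin{remark}[Role of exact decoupling]\label{rem:exact}
The lower bounds rely on the equality $FT=0$ imposed in~\cite{DKM}. Under Assumption~\ref{as:reg}, truncate the expansion in $z^{-1}$ of the row $U_w$ in~\eqref{eq:U} after $O(\log(2/\delta))$ terms, and adjust one coefficient so that $F(1)=w$. For $0<\delta<1$, this gives $\|FT\|_\infty\le\delta\|w\|\|v_j\|$ at noise cost $O(w\Sigma(1)w^\top)$. Thus an order independent of $n$ is possible if a small leakage of the reference is accepted.
\end{remark}

\section{Technical Proofs of Main Results}\label{sec:proofs}
Put $\rho_1=(1+\rho)/2$ and $v^\dagger=v_j^\top/\|v_j\|^2$. Assumption~\ref{as:reg}(a) gives $\|T(z)\|=O(\|v_j\|)$ for $|z|\ge\rho_1$.

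\subsection{Scalar estimates and proof of the lower bound}\label{sec:scalar}

\begin{lemma}[Scalar extremal problem]\label{lem:scalar}
Let $\varpi=\prod_k|z-\zeta_k|^{2\mu_k}$, where $|\zeta_k|\le\rho$, $\mu_k\in\R$ and $\sum_k|\mu_k|=O(n)$. Suppose that the family $(\zeta_k,\mu_k)$ is invariant under conjugation. For an integer $t=O(n)$, put
\[
\Psi(\theta)=t+1+\sum_k\mu_k\big(1-P_{\zeta_k}(\theta)\big).
\]
\begin{enumerate}[label=(\alph*)]
\item We have $\kappa_\varpi(t)\le|\Psi(0)|+O(n^{1/3})$.
\item If $\min\Psi\ge\sqrt n$, then $\kappa_\varpi(t)=\Psi(0)+O(n^{1/3})$.
\item If $\Psi(0)\le-\sqrt n$, then $\kappa_\varpi(t)\le\exp(-c|\Psi(0)|^{3/2}/\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cH_+$ and $\cH_-$ be the subspaces of $L^2(\TT)$ with nonnegative and negative Fourier support. With principal branches, define
\[
O_-=\prod_k(1-\zeta_k/z)^{\mu_k},\qquad O_+=\prod_k(1-\bar\zeta_kz)^{\mu_k},\qquad V=z^{t+1}O_+/O_-.
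\]
On $\TT$ we have $|O_\pm|^2=\varpi$ and $|V|=1$. Also $V(1)=1$ and $\frac{d}{d\theta}\arg V=\Psi$. The function $\Psi$ is even, and $\log|V(e^{-x+\ii\theta})|$ is odd in $x$. Taylor's formula gives, for $|x|\le c$,
\begin{equation}\label{eq:taylor}
\Psi(\theta)=\Psi(0)+O(n\theta^2),\qquad \log|V(e^{-x+\ii\theta})|=-x\Psi(\theta)+O(n|x|^3).
\end{equation}

The map $g\mapsto f=z^{-t-1}gO_-$ sends $\cP_t$ onto $\cK=\cH_-\cap\bar V\cH_+$. Indeed, for $f\in\cK$, the function $z^{t+1}f/O_-=Vf/O_+$ has Fourier support in $[0,t]$. Moving the contour slightly outside $\TT$ shows that, for $f\in\cK$,
\[
f(1)=\frac1{2\pi\ii}\oint f(z)\frac{V(z)-1}{z-1}\,dz=\langle f,k_0\rangle,\qquad k_0=\frac{1-\bar V}{z-1}.
\]
Thus $\kappa_\varpi(t)$ is the squared norm of the projection of $k_0$ onto $\cK$.

(a) By~\eqref{eq:taylor}, $\arg V=\Psi(0)\theta+O(n|\theta|^3)$. Therefore
\[
\|k_0\|^2=\int_\TT\frac{1-\cos(\Psi(0)\theta)}{1-\cos\theta}+O\Big(\int_0^\pi\frac{\min\{1,n\theta^3\}}{\theta^2}\,d\theta\Big)=|\Psi(0)|+O(n^{1/3}).
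\]

(b) Take $x=n^{-1/3}$ in~\eqref{eq:taylor}. Then $|V|=O(e^{-n^{1/6}})$ on $|z|=e^{-x}$, so Cauchy's estimate gives $\epsilon_n:=\sum_{k\ge1}k|\widehat V(-k)|=o(1)$. Split $V=V_++V_-$ with $V_\pm\in\cH_\pm$, and write
\[
V-1=(V_+-V_+(1))+(V_--V_-(1)).
\]
It follows that $k_0$ is within $\epsilon_n$ of $\cH_-$, and that $Vk_0=(V-1)/(z-1)$ is within $\epsilon_n$ of $\cH_+$. For $f_\pm\in\cH_\pm$ we also have
\[
|\langle f_+,\bar Vf_-\rangle|=|\langle V_-f_+,f_-\rangle|\le\epsilon_n\|f_+\|\|f_-\|.
\]
Hence $|\langle k_0,f_++\bar Vf_-\rangle|\le2\epsilon_n\|f_++\bar Vf_-\|$. These sums are dense in $\cK^\perp$, so $\kappa_\varpi(t)\ge\|k_0\|^2-4\epsilon_n^2$.

(c) Let $f\in\cK$ have norm one, and let $z=e^{-x+\ii\theta}$. For $x<0$, the inclusion $f\in\cH_-$ gives $|f(z)|=O(|x|^{-1/2})$. For $x>0$, the inclusion $Vf\in\cH_+$ gives $|f(z)|=O(x^{-1/2})/|V(z)|$. Average the subharmonic function $\log|f|$ over the circle $x^2+\theta^2=r^2$. By~\eqref{eq:taylor},
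\[
\log|f(1)|\le-\frac r\pi|\Psi(0)|+O(nr^3)+\frac12\log\frac1r+O(1).
\]
Choose $r=c\sqrt{|\Psi(0)|/n}$ with $c$ small. The first two terms sum to at most $-c|\Psi(0)|^{3/2}/\sqrt n\le-cn^{1/4}$, which absorbs the others.
\end{proof}

\begin{lemma}[Zeros of the plant]\label{lem:xi}
Under Assumption~\ref{as:reg}(a), $\deg b=n-O(1)$. Moreover, there is a polynomial $\xi$ of degree $O(1)$ with $\xi(1)=1$ and
\[
|\xi(z)|\,\|v_j\|\le e^{O(|\theta|)}\|T(z)\|\qquad\text{on }\TT.
\]
\end{lemma}

\begin{proof}
If $CA^kE=0$ for all $k<k_1$, then summing the impulse response gives $1\le\Gamma\rho^{k_1}/(1-\rho)$. This proves the first claim.

The function $f(\zeta)=v^\dagger T(1/\zeta)$ is holomorphic and $O(1)$ on $|\zeta|\le1/\rho_1$, and $f(1)=1$. Fix $r\in(1,1/\rho_1)$. Let $\zeta_k$ be the zeros of $f$ in $|\zeta|\le r$, and let $B$ be their Blaschke product for the disk of radius $1/\rho_1$. Then $f/B=O(1)$ by the maximum principle. Evaluation at $1$ shows that there are $O(1)$ zeros. The function $f/B$ has no zero in $|\zeta|<r$ and has modulus at least one at $1$. By Harnack's inequality, $\log|f/B|$ is $O(1)$-Lipschitz on $\TT$. The same holds for the log-modulus of the denominator of $B$. Take $\xi(z)=\prod_k(1-\zeta_kz)/(1-\zeta_k)$.
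\end{proof}

We use the following observation twice. Let $N_1,\dots,N_s$ be polynomial rows with $N_kT=0$, whose values at $1$ are nonzero and orthogonal. Their cross product, the vector of signed maximal minors, is a rational multiple $gb$ of $b$. If the entries of $b$ have no common zero, then $g$ is a polynomial. Hadamard's inequality and Lemma~\ref{lem:xi} show that $f=\|v_j\|g\xi$ satisfies
\begin{equation}\label{eq:cross}
\begin{gathered}
\deg f\le\sum_k\deg N_k-n+O(1),\qquad |f(1)\chi(1)|=\prod_k\|N_k(1)\|,\\
|f\chi|\le e^{O(|\theta|)}\prod_k\|N_k\|\quad\text{on }\TT.
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Consider the map $F\mapsto F(1)$ from the admissible filters, with the $\cH_2$-norm, to the $s$-dimensional space of rows annihilating $v_j$. If it is not onto, choose $v\perp v_j$ orthogonal to its range. Otherwise, let $\sigma_1\ge\dots\ge\sigma_s>0$ be its singular values. Choose filters $F_k=N_k/a$ of norm one whose values $F_k(1)$ are orthogonal and have norms $\sigma_k$.

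The strictly proper functions with denominator $a$ have the orthonormal Takenaka--Malmquist basis, whose squared moduli sum to $\tau_a$. Hence $\|F_k(z)\|^2\le\tau_a(\theta)=O(n)$ on $\TT$. Apply~\eqref{eq:cross} and~\eqref{eq:kappa} with $\varpi=|\chi|^2/|a|^{2s}$ and $t=s\ell-n+O(1)$. This gives
\[
\sigma_s^{2s}\le\prod_k\sigma_k^2\le O(n^s)\,\kappa_\varpi(t).
\]
Here $\Psi=s\Phi+O(1)$, so Lemma~\ref{lem:scalar}(c) yields $\sigma_s^2\le\exp(-c|\Phi(0)|^{3/2}/\sqrt n)$. Take $v=F_s(1)^\top/\sigma_s$.
\end{proof}

\subsection{Construction of decoupling polynomials}\label{sec:construct}
Assumption~\ref{as:gen} is in force, and $n_y\ge3$ until Lemma~\ref{lem:frame}. Scaling $E$ does not affect decoupling, so we take $\|Z\|=1$. Put
\[
\gamma=n^{-\beta-1},\qquad t_0=\lceil n/s\rceil,\qquad\nu=\lceil\sqrt n\,\rceil.
\]
The letter $R\ge1$ denotes a bound of size $\exp(O(\log^2n))$, which may increase from line to line.

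Let $\jb z=\max\{1,|z|\}$. For $I\subset\{1,\dots,n\}$, define
\[
\chi_I(z)=\prod_{l\in I}(z-\lambda_l),\qquad \varphi_I(z)=\sum_{l\in I}\log\frac{\max\{|z-\lambda_l|,\gamma\}}{\jb z},
\]
and write $\varphi$ for the sum over all indices. Each summand is $O(\log n)$ in absolute value and $O(1/\gamma)$-Lipschitz on the Riemann sphere. The disks $\Delta_l=\{|z-\lambda_l|<\gamma\}$ are disjoint, and $\varphi$ varies by $O(1)$ on each. For $l\in I$,
\begin{equation}\label{eq:basic}
|\chi_{I\setminus\{l\}}(z)|\,\jb z^{1-|I|}e^{-\varphi_I(z)}\le\frac{\jb z}{\max\{|z-\lambda_l|,\gamma\}}\in\big[\tfrac12,\ n^{O(1)}\big],
\end{equation}
with equality outside the disks $\Delta_k$, $k\in I\setminus\{l\}$.

\begin{lemma}[Balanced partition]\label{lem:part}
There is a partition $I_1,\dots,I_s$ of $\{1,\dots,n\}$, with sizes differing by at most one, such that $|\varphi_{I_k}-\varphi/s|=O(\log^2n)$ everywhere.
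\end{lemma}

\begin{proof}
Repeatedly remove an $s$-tuple of poles of least diameter. Distribute each tuple among the groups by an independent uniform bijection. Put the fewer than $s$ remaining poles in distinct groups; they contribute $O(\log n)$.

Fix $z$ and consider the tuples with diameter in $[\delta,2\delta)$. By the greedy rule, a square of side $\delta/2$ contains fewer than $s$ of their poles. Thus $O(1+r^2/\delta^2)$ of these tuples lie within distance $r$ of $z$, and there are $O(\delta^{-2})$ in all. Within a tuple at distance $r$, the summands of $\varphi(z)$ differ by $O(\min\{\log n,\delta/r\})$. The squares of these oscillations therefore sum to $O(\log^2n)$. There are $O(\log n)$ dyadic values of $\delta$, so the total is $O(\log^3n)$.

By Hoeffding's inequality, the random part of $\varphi_{I_k}(z)-\varphi(z)/s$ exceeds $u\log^2n$ in modulus with probability at most $2n^{-cu^2}$. Take a large constant $u$, a union bound over a net of $n^{O(1)}$ points of the sphere, and use the Lipschitz bound.
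\end{proof}

For a scalar or vector polynomial $f$ of degree at most $t$, set
\[
|f|_{t,\sigma}(z)=\|f(z)\|\,\jb z^{-t}e^{-\sigma\varphi(z)},\qquad\|f\|_{t,\sigma}=\sup_z|f|_{t,\sigma}(z).
\]
Under multiplication both indices add. Put $L_{z_0}(z)=(z-z_0)/(2\jb{z_0})$. Then $\|L_{z_0}\|_{1,0}\le1$, and $|L_{z_0}|_{1,0}(z)$ is comparable to the spherical distance from $z$ to $z_0$.

Let $t=O(n)$ and $0\le\sigma\le2$. On a spherical cap of radius $\gamma/n$, in one of the charts $z$ or $1/z$, the function $|f|_{t,\sigma}$ is the norm of a holomorphic function times a factor whose logarithm is $O(n/\gamma)$-Lipschitz. Cauchy's estimate and the maximum principle on such caps give
\begin{equation}\label{eq:local}
\begin{gathered}
|f|_{t,\sigma}\text{ is }n^{O(1)}\|f\|_{t,\sigma}\text{-Lipschitz on the sphere},\\
f(z_0)=0\ \Longrightarrow\ \|f/L_{z_0}\|_{t-1,\sigma}\le n^{O(1)}\|f\|_{t,\sigma}.
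\end{gathered}
\end{equation}

Let $\cX_t=\cP_t^{1\times n_y}$ with norm $\|\cdot\|_{t,1/s}$, and let $\cY_t=\cP_{t+n-1}$ with norm $\|\cdot\|_{t+n-1,1+1/s}$. We study the map $\sS:\cX_t\to\cY_t$ given by $\sS N=Nb$, where
\begin{equation}\label{eq:b}
b(z)=\sum_lCx_l\,\frac{\chi(z)}{z-\lambda_l}.
\end{equation}

\begin{lemma}[Subexponential right inverse]\label{lem:bezout}
With probability at least $1-1/n$, we have $\|C\|\le n^{O(1)}$, the entries of $b$ have no common zero, and every $H\in\cY_{t_0+\nu}$ equals $Nb$ for some $N\in\cX_{t_0+\nu}$ with $\|N\|\le R^\nu\|H\|$.
\end{lemma}

\begin{proof}
\emph{Step 1: one good sensor matrix.} Since $\|Z^{-1}\|\le n^\beta$, there is a complex matrix $C^\circ$ of norm $n^{O(1)}$ whose transfer function $T^\circ=b^\circ/\chi$ has entries
\[
T_k^\circ=\sum_{l\in I_k}\frac1{z-\lambda_l}\quad(k\le s),\qquad T_{s+1}^\circ=\frac1{z-\lambda_1}.
\]
For $H\in\cY_{t_0}$ and $k\le s$, put
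\[
N_k=\sum_{l\in I_k}\frac{H(\lambda_l)}{\chi'(\lambda_l)\chi_{I_k}'(\lambda_l)}\,\chi_{I_k\setminus\{l\}}.
\]
The residues of $H/\chi-\sum_{k\le s}N_kT_k^\circ$ vanish, so this function is a polynomial of degree less than $t_0$. Let $N_{s+1}$ be its product with $z-\lambda_1$. Then $Nb^\circ=H$.

For $l\in I$ we have $|\chi_I'(\lambda_l)|=e^{\varphi_I(\lambda_l)}/\gamma$. By Lemma~\ref{lem:part}, the coefficients in the formula for $N_k$ are at most $R\|H\|$. By~\eqref{eq:basic}, $\|N_k\|_{t_0,1/s}\le R\|H\|$ for $k\le s$. Outside the disks $\Delta_l$ we have $|b_{s+1}^\circ|_{n-1,1}\ge1/2$, so the identity $Nb^\circ=H$ gives the same bound for $N_{s+1}$ there. The maximum principle extends it to the disks. Thus the map $\sS$ for $C^\circ$ has a linear right inverse $\sR:\cY_{t_0}\to\cX_{t_0}$ with $\|\sR\|\le R$.

\emph{Step 2: two estimates for random sensors.} The function $Q(G)=\det(\sS\sR)$ is a polynomial in the entries of $G$ of degree at most $D=t_0+n$. It equals one at the complex point $(C^\circ-\bar C)/\varsigma$, whose norm is $n^{O(1)}$. There are $n^{O(n)}$ orthonormal Hermite polynomials of degree at most $D$, and each is at most $n^{O(n)}$ at this point. By the Cauchy--Schwarz inequality, $\mathbf E|Q(G)|^2\ge n^{-O(n)}$.

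The Carbery--Wright inequality~\cite{CarW} states that a nonzero real polynomial $q$ of degree at most $D$ in standard Gaussian variables satisfies
\[
\mathbf{Pr}\big[|q|\le\epsilon(\mathbf Eq^2)^{1/2}\big]\le c_0D\epsilon^{1/D},
\]
where $c_0$ is absolute. Apply it with $\epsilon=n^{-3D}$ to the real or imaginary part of $Q$, whichever has the larger second moment. With probability $1-O(n^{-2})$,
\begin{equation}\label{eq:det}
|\det(\sS\sR)|\ge n^{-O(n)}.
\end{equation}

We also have $\|G\|\le n^2$ with probability $1-O(n^{-2})$. In that case $\|b\|_{n-1,1}\le n^{O(1)}$ by~\eqref{eq:basic} and~\eqref{eq:b}. For fixed $z$, these formulas give $|b|_{n-1,1}(z)=\|Cx\|$ for a deterministic $x\in\mathbb C^n$ with $\|x\|\ge n^{-\beta}/2$; use equality in~\eqref{eq:basic} for the pole nearest to $z$. Considering the larger of the real and imaginary parts of $x$, we get
\[
\mathbf{Pr}[\|Cx\|\le2\epsilon]\le(n^{O(1)}\epsilon)^{n_y}.
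\]
By~\eqref{eq:local}, to obtain $|b|_{n-1,1}\ge\epsilon$ everywhere it suffices to exclude this event on a net of $n^{O(1)}\epsilon^{-2}$ points. Since $n_y\ge3$, we may take $\epsilon$ to be a fixed negative power of $n$. Thus, with probability at least $1-1/n$, we have $\|G\|\le n^2$, \eqref{eq:det}, and
\begin{equation}\label{eq:corona}
n^{-O(1)}\le|b|_{n-1,1}(z)\le n^{O(1)}\quad\text{for all }z.
\end{equation}
The rest of the proof is deterministic.

\emph{Step 3: division by a linear factor.} We claim that for $t_0<t\le t_0+\nu$, $z_0\in\mathbb C$ and $H\in\cY_t$, there are $N\in\cX_t$ and $H'\in\cY_{t-1}$ with
\begin{equation}\label{eq:div}
H=Nb+L_{z_0}H',\qquad\|N\|,\ \|H'\|\le R\|H\|.
\end{equation}
Choose $l\in I_1$ with $\lambda_l$ nearest to $z_0$. Let $f=\chi_{I_1\setminus\{l\}}$ if $|z_0|\le1$; otherwise, multiply this polynomial by the power of $z$ that makes its degree $t$. By~\eqref{eq:basic} and Lemma~\ref{lem:part}, $\|f\|_{t,1/s}\le R$ and $|f|_{t,1/s}(z_0)\ge1/R$. Set
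\[
N(z)=f(z)\,\frac{H(z_0)}{f(z_0)}\,\frac{b(z_0)^*}{\|b(z_0)\|^2}.
\]
By~\eqref{eq:corona}, $\|N\|\le R\|H\|$. Since $H-Nb$ vanishes at $z_0$, the claim follows from~\eqref{eq:local}.

\emph{Step 4: one small singular value produces many.} Fix a value of $R$ that is valid in~\eqref{eq:div} and bounds $\|\sS\|$ and $\|\sR\|$. Let $\phi$ be a linear functional of norm one on $\cY_{t_0+\nu}$, and put $\epsilon=\|\phi\circ\sS\|$. We bound $\epsilon$ from below, and may assume that $\epsilon\le R^{-\nu}/(2\nu)$.

Let $g=L_{z_1}\cdots L_{z_\nu}$. Define $\phi_k(H)=\phi(L_{z_1}\cdots L_{z_k}H)$ on $\cY_{t_0+\nu-k}$. Then $\|\phi_k\circ\sS\|\le\epsilon$, and~\eqref{eq:div} gives $\|\phi_{k-1}\|\le R(\epsilon+\|\phi_k\|)$. Iterating,
\[
1\le\nu R^\nu\epsilon+R^\nu\|\phi_\nu\|,\qquad\text{so}\qquad\|\phi_\nu\|\ge\tfrac12R^{-\nu}.
\]
Write $\phi^g(H)=\phi(gH)$ for $H\in\cY_{t_0}$. Scalar multiples of the above products are dense in $\cP_\nu$. Hence, for every $g\in\cP_\nu$,
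\[
\|\phi^g\|\ge\tfrac12R^{-\nu}\|g\|_{\nu,0},\qquad\|\phi^g\circ\sS\sR\|\le2R^{\nu+1}\epsilon\,\|\phi^g\|.
\]
The functionals $\phi^g$ therefore form a subspace of dimension $\nu+1$. Give $\cY_{t_0}^*$ a Hermitian norm within a factor $D$ of its own norm, for example from an Auerbach basis. All singular values of the transpose of $\sS\sR$ are at most $DR^2$, and $\nu+1$ of them are at most $2DR^{\nu+1}\epsilon$. By~\eqref{eq:det},
\[
n^{-O(n)}\le(DR^2)^D\,(2DR^{\nu+1}\epsilon)^{\nu+1}.
\]
Since $D=O(n)=O(\nu^2)$, we obtain $\epsilon\ge\exp(-O(\nu\log^2n))$. This holds for every $\phi$. By duality, the image under $\sS$ of the unit ball of $\cX_{t_0+\nu}$ contains the ball of that radius.
\end{proof}

\begin{lemma}[Almost scalar decoupling polynomials]\label{lem:frame}
Let $n_y\ge2$. With probability at least $1-1/n$, the entries of $b$ have no common zero, and the following holds whenever Assumption~\ref{as:reg}(a) does. There is an integer $t\le n/s+O(\sqrt n\log^2n)$ such that, with
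\[
X(z)=z^t\prod_l(1-\lambda_l/z)^{1/s},
\]
every real row $w$ with $wv_j=0$ has a real polynomial row $N_w$ of degree at most $t$ satisfying
\[
N_wT=0,\qquad N_w(1)=X(1)w,\qquad\|N_w/X-w\|=O(|\theta|+1/n)\|w\|\ \text{ on }\TT.
\]
\end{lemma}

\begin{proof}
For $\|w\|=1$, define
\begin{equation}\label{eq:U}
U_w(z)=(v^\dagger T(z))\,w-(wT(z))\,v^\dagger.
\end{equation}
Then $U_wT=0$, $U_w(1)=w$, and $U_w=O(1)$ on $|z|\ge\rho_1$. In particular, $\|U_w-w\|=O(|\theta|)$ on $\TT$.

If $n_y=2$, take $t=n$ and $N_w=\chi U_w$. By~\eqref{eq:b}, the entries of $b$ range over all pairs of real polynomials of degree less than $n$ as $C$ varies, so they are almost surely coprime.

Let $n_y\ge3$, and work on the event of Lemma~\ref{lem:bezout}. For an integer $k>\nu$ to be chosen, put $t=|I_1|+k$ and $Y=XU_w/\chi_{I_1}$. The row $Y$ is holomorphic on $|z|>\rho$, with a pole of order at most $k$ at infinity. By Lemma~\ref{lem:part}, $\|Y\|\le R\rho_1^k$ on $|z|=\rho_1$. Let $u$ be its polynomial part. The integral
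\[
\frac1{2\pi\ii}\oint_{|\zeta|=\rho_1}\frac{Y(\zeta)}{\zeta-z}\,d\zeta
\]
equals $u(z)$ inside the contour and $u(z)-Y(z)$ outside. Therefore
\[
\|u(\lambda_l)\|\le R\rho_1^k,\qquad\|u-Y\|\le R\rho_1^k\ \text{ on }\TT.
\]
Since $uT=(u-Y)T$ vanishes at infinity, it equals $\sum_lu(\lambda_l)Cx_l/(z-\lambda_l)$. By~\eqref{eq:basic} and Lemma~\ref{lem:part}, the polynomial $H=\chi_{I_1}ub$ lies in $\cY_{t_0+\nu}$ and has norm at most $R\rho_1^k$. Lemma~\ref{lem:bezout} gives $N'$ with $N'b=H$ and $\|N'\|\le R^{\nu+1}\rho_1^k$.

The row $N=\chi_{I_1}u-N'$ has degree at most $t$ and satisfies $NT=0$. On $\TT$ we have $|X|=e^{\varphi/s}$ and $|\chi_{I_1}|\le R|X|$, so
\[
\|N/X-U_w\|\le(R^2+R^{\nu+1})\rho_1^k\le1/n
\]
for a suitable $k=O(\sqrt n\log^2n)$. Taking real parts of the coefficients of $N$ preserves these properties, because $T$, $X$ and $U_w$ commute with conjugation.

Carry out this construction for an orthonormal basis of $\{w:wv_j=0\}$ and extend linearly. The map $w\mapsto N(1)/X(1)$ sends this space to itself and is within $O(1/n)$ of the identity. Composing with its inverse gives $N_w$.
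\end{proof}

\subsection{Proofs of the sharp characterization}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Work on the event of Lemma~\ref{lem:frame}. Change output coordinates so that $\Sigma(1)=I$. This change has bounded condition number, so it affects only the constants in Lemmas~\ref{lem:xi} and~\ref{lem:frame}. The polynomial $\psi=((1+z)/2)^\nu$ satisfies $\psi(1)=1$ and $|\psi|\le e^{-\nu\theta^2/8}$ on $\TT$. Hence
\begin{equation}\label{eq:window}
|\psi(z)|\,e^{O(|\theta|+1/n)}\le1+O(n^{-1/2}).
\end{equation}

For the lower bound on $\cG_a(w)$, we may assume that $\ell-n/s-m\ge0$. Let $g$ attain $\kappa_\varpi(\ell-n/s-m)$. It can be taken real because $\varpi$ is even in $\theta$. For $c_1$ large, the filter
\[
F=\frac{a(1)}{g(1)X(1)}\cdot\frac{g\psi N_w}{a}
\]
is admissible, and $F(1)=w$. Since $|X|^2/|a|^2=\varpi$, Assumption~\ref{as:reg}(b) and~\eqref{eq:window} give
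\[
\int_\TT F\Sigma F^*\le\big(1+O(n^{-1/2})\big)\frac{\|w\|^2}{\kappa_\varpi(\ell-n/s-m)}.
\]

For the upper bound, let $F=N/a$ be any admissible filter with $F(1)=w$. Choose orthonormal real rows $w_2,\dots,w_s$ that annihilate $v_j$ and are orthogonal to $w$. Apply~\eqref{eq:cross} to $N,N_{w_2},\dots,N_{w_s}$. The resulting polynomial $f$ has degree at most $\ell-n/s+O(\sqrt n\log^2n)$ and satisfies
\[
|f(1)|^2\varpi(1)=\|w\|^2,\qquad|f|^2\varpi\le e^{O(|\theta|+1/n)}F\Sigma F^*\ \text{ on }\TT.
\]
Insert $f\psi$ in~\eqref{eq:kappa} and use~\eqref{eq:window}. For $c_1$ large,
\[
\|w\|^2\le\big(1+O(n^{-1/2})\big)\,\kappa_\varpi(\ell-n/s+m)\int_\TT F\Sigma F^*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Apply Lemma~\ref{lem:scalar} with exponents $1/s$ at the plant poles and $-1$ at the filter poles. For $t=\lfloor\ell-n/s\pm m\rfloor$, the function $\Psi$ differs from $\Phi\pm m$ by at most one. Theorem~\ref{thm:red} and part (c) of the lemma give (i). Part (b) gives (ii), because $\Phi(0)=O(n)$ and the factors $1\pm c_1/\sqrt n$ add an error of only $O(\sqrt n)$. For (iii), use (i) if $\Phi(0)\le-3m$, and part (a) otherwise.
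\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
(i) We have $\Phi(0)=(\ell-\ell_c)(1+\alpha)/(1-\alpha)$ and $\ell_c\ge cn$. For real $\lambda$,
\[
\frac{P_\lambda(\theta)}{P_\lambda(0)}=\Big(1+\frac{2\lambda(1-\cos\theta)}{(1-\lambda)^2}\Big)^{-1}
\]
is nonincreasing in $\lambda\in(-1,1)$. Hence $\Phi(\theta)\ge\Phi(0)P_\alpha(\theta)/P_\alpha(0)$. If $\Phi(0)>0$, this gives $\min\Phi\ge c\Phi(0)$. Both claims now follow from Theorem~\ref{thm:law}.

(ii) Infeasibility follows from Theorem~\ref{thm:red}, since $\kappa_\varpi$ vanishes at negative arguments. To form $a_0$, keep each real pole and each conjugate pair independently with probability $1/s$. The function $\tau_{a_0}-\tau_\chi/s$ is $O(n)$-Lipschitz and is a sum of bounded independent centered terms. Hoeffding's inequality at $n$ equally spaced angles gives a choice for which it is $O(\sqrt{n\log n})$ uniformly. Taking means, $\deg a_0=n/s+O(\sqrt{n\log n})$. Thus $\Phi(\theta)=\ell-n/s+O(\sqrt{n\log n})$ for the stated denominator, and Theorem~\ref{thm:law}(ii) applies.
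\end{proof}

\section{Illustrative Example}\label{sec:example}
Consider a chain of $n$ rooms heated at one end, without feedback and with additive white sensor noise of identity covariance. Let $A$ be tridiagonal with diagonal entries $0.87$ and off-diagonal entries $0.06$, and let $E$ be the first coordinate vector. Then
\[
\lambda_l=0.87+0.12\cos\frac{l\pi}{n+1}\in(0.75,\,0.99).
\]
The gaps are at least $cn^{-2}$. The columns of $Z$ are orthogonal with norms proportional to $\sin(l\pi/(n+1))$. With four Gaussian sensors, $C=G$, Assumption~\ref{as:gen} holds for any $\beta\ge3$.

We have $\mathbf E\|CA^kE\|\le2(0.99)^k$, and the entries of $v_j$ are independent Gaussians of variance at least $16$. Thus Assumption~\ref{as:reg} holds with $\rho=0.995$, with a probability that tends to one as $\Gamma\to\infty$, uniformly in $n$. The other modes may be any stable systems with the same noise and with $v_h\notin\R v_j$. Finally,
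\[
\frac{\tau_\chi(0)}n\longrightarrow\frac1\pi\int_0^\pi\Big(\frac2{0.13-0.12\cos x}-1\Big)dx=39.
\]
Corollary~\ref{cor:order} gives Table~\ref{tab}. Its entries are asymptotic values from the corollary and do not come from simulation.

\begin{table}[h]
\centering
\caption{Leading terms of the two thresholds with four sensors}\label{tab}
\begin{tabular}{lcc}
\toprule
Denominator&Least feasible order&Critical order for noise\\
\midrule
$(z+0.2)^\ell$&$n/3$&$19.5\,n$\\
$z^\ell$&$n/3$&$13\,n$\\
$(z-0.75)^\ell$&$n/3$&$13\,n/7$\\
$z^{\ell-\deg a_0}a_0$&$n/3$&$n/3$\\
\bottomrule
\end{tabular}
\end{table}

At order $\ell=n$, all four designs are feasible. The first three have noise cost at least $e^{cn}J_0^*$. The fourth has cost $(3/2+o(1))J_0^*/n$.

\section{Conclusion and future directions}\label{sec:end}
For uniformly stable, well-conditioned plants with generic sensors, the order of an exactly decoupling mode detection filter can be reduced to $(1+o(1))n/(n_y-1)$ and no further. Whether a regular denominator is usable depends on the function $\Phi$ in~\eqref{eq:Phi}. If $\Phi(0)\le-\epsilon n$, no improvement of the numerator optimization avoids an exponential noise cost.

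Three questions remain. When $\Phi(0)$ is positive but $\Phi$ is negative at other frequencies, we obtain the scalar reduction and an upper bound on the attenuation, but no closed formula. We do not know whether the error $\sqrt n\log^2n$ is optimal. Finally, our constants depend on the stability margin and the number of sensors, so plants whose poles approach the unit circle, or whose number of sensors grows with $n$, require further work.

\end{document}
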